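\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\tA}{\widetilde A}
\newcommand{\tB}{\widetilde B}
\newcommand{\hA}{\widehat A}
\newcommand{\hB}{\widehat B}
\newcommand{\hQ}{\widehat Q}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\EP}{\mathcal{E}_P}
\newcommand{\XP}{\mathcal{X}_P}
\newcommand{\HER}{\mathrm{CorrER}(Q_1,Q_2,R)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A short proof of matchability for\\ centered heterogeneous networks}
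\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the matching of two correlated networks whose edge probabilities differ.
Lyzinski and Sussman proved that if each network is first centered by Universal Singular Value Thresholding, then every optimal matching is correct on most vertices.
We give a short proof of their theorem from McDiarmid's inequality, elementary counting and linear algebra.
The proof needs no minimum degree assumption, and it squares their bound on the fraction of mismatched vertices.
For well-correlated models of rank $d$, the bound on the number of errors falls from order $\sqrt{nd}$ to order $d$.
\end{abstract}

\section{Introduction and Background}

To match two $n$-vertex graphs with adjacency matrices $A$ and $B$ is to find a permutation matrix $P$ that makes $\|A-PBP^T\|_F$ as small as possible.
When the graphs are noisy observations of the same population, one asks whether the minimizer is the true vertex correspondence.
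This question of \emph{matchability} is well understood for homogeneous correlated Erd\H os--R\'enyi graphs (see, for example, \cite{PG,LFP,CK,WXY}).
For inhomogeneous graphs, there are recovery guarantees for estimators based on $k$-cores \cite{RS}, degree profiles \cite{DFW} and balanced loads \cite{Vas}.

When $\e A\neq\e B$, the minimizer may align the two means and miss the true correspondence entirely.
Lyzinski and Sussman \cite{LS} showed that subtracting the means repairs this.
Their main theorem \cite[Theorem 9]{LS} says that estimates of the means, obtained by Universal Singular Value Thresholding (USVT) \cite{Cha}, do almost as well.
Their proof is the only one we know of.
It imports two lemmas from Xu \cite{Xu}: an error bound for thresholding, and a spectral norm bound of Feige--Ofek type \cite{FO} that holds down to logarithmic degrees.
It then compares the exactly and approximately centered problems by triangle inequalities.
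This requires passing between the objective and its square, and hence a further concentration argument for Frobenius norms.

Here we prove a stronger statement (Theorem \ref{thm:usvt}) by a shorter argument, and read off theirs as Corollary \ref{cor:LS}.
Two observations make this possible.
\begin{itemize}
\item[1.] The cost of a permutation relative to the identity is bilinear in the two matrices.
If the permutation moves $k$ vertices, this cost is controlled by $\sqrt{k}$ times the Frobenius norm of one matrix and the \emph{operator} norm of the other; see Eq.~\eqref{eq:key}.
The comparison of the two problems then takes one line and needs no further concentration.
The factor $\sqrt k$ is also the source of the sharper conclusion.
\item[2.] The correlation hypothesis already forces the degree scale to be at least $\sqrt n$; see Eq.~\eqref{eq:dense}.
The spectral theory of sparse random graphs is therefore unnecessary, and a crude count of closed walks takes its place.
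\end{itemize}

The other ideas are borrowed.
Comparing with exact centering, and treating exact centering by McDiarmid's inequality and a union bound, follow \cite{LS}.
The walk count is a version of the F\"uredi--Koml\'os encoding \cite{FK,Vu}; charging ambiguous returns to earlier wasteful steps goes back to that encoding, and is developed in \cite[Section 3.5]{HKPX}.
The rank argument for thresholding is standard (see, for example, \cite[Chapter 5]{RH}).
All of these steps are proved in full in Appendix \ref{app}, where the only result quoted is McDiarmid's inequality.

\subsection{Notation}

For real $n\times n$ matrices, let $\langle X,Y\rangle=\tr(X^TY)$ and $\|X\|_F^2=\langle X,X\rangle$.
The singular values of $X$ are $s_1(X)\geq\dots\geq s_n(X)$, and $\|X\|=s_1(X)$.
We write $X_{>t}$ for the part of the singular value decomposition of $X$ with singular values greater than $t$, so that $\|X-X_{>t}\|\le t$.
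We use the inequalities
\[
\|XY\|_F,\ \|YX\|_F\le\|X\|_F\|Y\|,\qquad \|X\|_F\le\sqrt{\rank X}\,\|X\|.
\]
If $X$ is symmetric and $e=\{u,v\}\in\binom{[n]}{2}$, then $X_e=X(u,v)$.
Logarithms are natural.

Let $\Pi(n)$ be the set of permutation matrices, and let $\Pi(n,k)$ consist of those moving exactly $k$ vertices.
Thus $|\Pi(n,k)|\le n^k$ and $\Pi(n,1)=\emptyset$.
Given $P\in\Pi(n,k)$, let $\tau$ be the permutation with $(PXP^T)(u,v)=X(\tau u,\tau v)$, and set
\[
\EP=\Big\{e\in\tbinom{[n]}{2}:\tau e\neq e\Big\}.
\]
This set is invariant under $\tau$.
Each of its pairs contains a moved vertex, so $|\EP|\le kn$.

\subsection{The correlated heterogeneous model}

\begin{definition}[\cite{LS}]
Let $Q_1,Q_2,R\in[0,1]^{n\times n}$ be symmetric.
For the adjacency matrices of two random loop-free graphs on $[n]$, we write $(A,B)\sim\HER$ if the pairs $(A_e,B_e)$, $e\in\binom{[n]}2$, are independent, and $A_e$ and $B_e$ are Bernoulli with means $(Q_1)_e$ and $(Q_2)_e$ and correlation $R_e$.
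\end{definition}

The true correspondence is the identity $I_n$.
The matrices $\e A$ and $\e B$ are $Q_1$ and $Q_2$ with their diagonals set to zero.
We put $\tA=A-\e A$ and $\tB=B-\e B$.
The strength of the signal is measured by the covariance that a permutation forfeits, and by its minimum per moved vertex:
\begin{equation}\label{eq:g}
\XP=\sum_{e\in\EP}\Cov(A_e,B_e),\qquad
g=\min_{2\le k\le n}\ \min_{P\in\Pi(n,k)}\frac{\XP}{k}.
\end{equation}

\begin{remark}
In \cite{LS}, $\XP$ is introduced in a trace notation; the sum in Eq.~\eqref{eq:g} is the value computed and used in Appendix A.1 there.
The growth conditions imposed in \cite{LS} on $\XP/k$, for all $k$ and $P$, are growth conditions on $g$.
\end{remark}

\section{Graph matchability}

\begin{definition}
An \emph{optimal matching} of matrices $X$ and $Y$ is a minimizer of $\|X-PYP^T\|_F$ over $P\in\Pi(n)$.
\end{definition}

We study optimal matchings through the bilinear form
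\[
F_P(X,Y):=\tfrac12\langle X,\,Y-PYP^T\rangle
=\tfrac14\big(\|X-PYP^T\|_F^2-\|X-Y\|_F^2\big).
\]
An optimal matching does at least as well as the identity, so it satisfies $F_P(X,Y)\le0$.

\subsection{Exact centering to recover the alignment}

After exact centering, every wrong permutation pays in proportion to the number of vertices it moves.

\begin{theorem}\label{thm:oracle}
Let $(A,B)\sim\HER$ with $g\ge10\sqrt{n\log n}$.
With probability at least $1-e^{-g^2/(50n)}\ge1-n^{-2}$,
\begin{equation}\label{eq:gap}
F_P(\tA,\tB)\ge kg/2\qquad\text{for all $k$ and all }P\in\Pi(n,k).
\end{equation}
On this event, $I_n$ is the only optimal matching of $\tA$ and $\tB$.
\end{theorem}

\noindent The proof is in Appendix \ref{app:oracle}.
When $g=\omega(\sqrt{n\log n})$ the failure probability is $e^{-\omega(\log n)}$, which is \cite[Theorem 6]{LS}.

\subsection{Estimated centering to almost recover the alignment}

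The means are unknown in practice.
We estimate them exactly as in \cite[Algorithm 1]{LS}.

\begin{definition}
The \emph{USVT estimate} $\hQ_1$ at threshold $t_1$ is obtained from $A_{>t_1}$ by moving each off-diagonal entry to the nearest point of $[0,1]$ and setting the diagonal to zero.
The estimate $\hQ_2$ is obtained from $B_{>t_2}$ in the same way.
We put $\hA=A-\hQ_1$ and $\hB=B-\hQ_2$.
\end{definition}

Suppose that $Q_i\le r_i$ entrywise.
Then $\Cov(A_e,B_e)\le\e(A_eB_e)\le\min(r_1,r_2)$.
Since $|\EP|\le kn$, it follows that
\begin{equation}\label{eq:dense}
g\le n\min(r_1,r_2).
\end{equation}
For this reason the next theorem, proved in Appendix \ref{app:usvt}, needs no separate density assumption.

\begin{theorem}\label{thm:usvt}
There is an absolute constant $n_0$ such that the following holds for $n\geq n_0$.
Let $(A,B)\sim\HER$ with $g\ge10\sqrt{n\log n}$.
For $i=1,2$, suppose that $Q_i\le r_i\le 1$ entrywise, and take any threshold $t_i\ge6\sqrt{nr_i}$.
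Define the effective rank
\[
D=\max_{i=1,2}\ \sum_{j=1}^n\min\Big\{1,\frac{s_j^2(Q_i)}{nr_i}\Big\}.
\]
Then, with probability at least $1-3n^{-2}$, every optimal matching of $\hA$ and $\hB$ moves at most
\[
D\,\Big(\frac{36\,t_1t_2}{g}\Big)^2
\]
vertices.
\end{theorem}

The main theorem of \cite{LS} follows by substitution; see Appendix \ref{app:cor}.

\begin{corollary}[{\cite[Theorem 9]{LS}}]\label{cor:LS}
Let $(A,B)\sim\HER$.
For $i=1,2$, suppose that $Q_i\le r_i\le1$ entrywise and that $\sum_{j>d_i}s_j^2(Q_i)=O(nr_id_i)$.
Suppose that, for some $\delta=\delta(n)\ge0$,
\[
g=\omega\big(n^{1/2+\delta}\sqrt{\log n}\big),\qquad
k_0=\omega\Big(\frac{n^{1-\delta}}{\sqrt{\log n}}
(\sqrt{r_1}+\sqrt{r_2})\big(\sqrt{r_1d_1}+\sqrt{r_2d_2}\big)\Big).
\]
Take $t_i=a_i\sqrt{nr_i}$ with any constants $a_i\ge6$.
Then for all large $n$, with probability at least $1-3n^{-2}$, every optimal matching of $\hA$ and $\hB$ moves at most $k_0$ vertices.
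It also moves only $o(k_0^2/n)$ vertices.
\end{corollary}

The statement in \cite{LS} assumes in addition that $d_i=o(n)$ and that all row sums of $Q_i$ are $\omega(\log n)$.
It gives the bound $k_0$, for unspecified constants $a_i$, with probability at least $1-5n^{-2}$.

\begin{remark}
Let $d=\max(d_1,d_2)$, and suppose that every covariance $\Cov(A_e,B_e)$ is at least $c\sqrt{r_1r_2}$ for a constant $c>0$.
Each moved vertex lies in at least $n-2$ pairs of $\EP$, so $g\ge c\sqrt{r_1r_2}\,(n-2)/2$.
In the setting of Corollary \ref{cor:LS}, Theorem \ref{thm:usvt} then allows only $O(d)$ mismatched vertices, whereas $k_0=\omega(\sqrt{nd})$.
For such stochastic blockmodels with a bounded number of blocks, the number of errors is bounded.
\end{remark}

\section{Discussion}

Lyzinski and Sussman suspected that their rate for $k_0$ could be improved \cite[Section 4]{LS}, and Theorem \ref{thm:usvt} confirms this.
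In effect, their comparison charges every permutation for the estimation error as though it moved all $n$ vertices, while Eq.~\eqref{eq:key} takes account of how many it does move.

The last step of our proof uses USVT only through its Frobenius error, and does not require the estimates to be independent of the graphs.
It therefore applies to any estimator of the means with the same accuracy.
Like the results of \cite{LS}, ours concern the global optimum and supply no efficient algorithm for finding it.
We have not optimized the constants, and we do not treat the core--junk variants of \cite[Section 2.4]{LS}.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

\begin{proposition}[McDiarmid's inequality \cite{McD}]
Let $Z$ be a real function of $m$ independent random elements, and suppose that altering any one of them changes $Z$ by at most $c$.
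Then $\p(Z\le\e Z-s)\le\exp\{-2s^2/(mc^2)\}$ for all $s>0$.
\end{proposition}

Fix $P\in\Pi(n,k)$ with $k\ge2$.
The variable
\[
F_P(\tA,\tB)=\sum_{e\in\EP}\big(\tA_e\tB_e-\tA_e\tB_{\tau e}\big)
\]
has mean $\XP\ge kg$, because $\tA_e$ and $\tB_{\tau e}$ are independent and centered for $e\in\EP$.
It is a function of the at most $kn$ independent pairs $(A_e,B_e)$, $e\in\EP$.
Altering the pair at $e$ affects only $\tA_e\tB_e$, $\tA_e\tB_{\tau e}$ and $\tA_{\tau^{-1}e}\tB_e$, by at most $2$, $1$ and $1$ respectively.
Taking $c=4$ and $s=kg/2$ gives
\[
\p\big(F_P(\tA,\tB)\le kg/2\big)\le e^{-kg^2/(32n)}.
\]
By hypothesis $n\le e^{g^2/(100n)}$, so $q:=ne^{-g^2/(32n)}\le e^{-g^2/(50n)}\le n^{-2}\le\frac12$.
By the union bound, Eq.~\eqref{eq:gap} fails with probability at most $\sum_{k\ge2}q^k\le q$.\qed

\subsection{Proof of Theorem \ref{thm:usvt}}\label{app:usvt}

We first bound the noise and the thresholding error.

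\begin{lemma}\label{lem:norm}
Let $W$ be a symmetric $n\times n$ matrix with zero diagonal.
Suppose that the entries $W_e$ are independent and centered, with $|W_e|\le1$ and $\e W_e^2\le r$, where $n^{-1/2}\le r\le1$.
If $n$ is at least an absolute constant $n_0$, then $\p(\|W\|>4\sqrt{nr})\le n^{-2}$.
\end{lemma}

\begin{proof}
Let $p=\lceil6\log n\rceil$, and choose $n_0$ so that $(p+1)^4\le\sqrt n\le nr$ for $n\ge n_0$.
Expand $\e\tr W^{2p}$ as a sum over closed walks of length $2p$ in the complete graph.
Only walks that traverse each of their edges at least twice contribute.

Call a step of such a walk \emph{opening} if it reaches a new vertex.
Its edge is then \emph{open} until it is next traversed, and that later step is \emph{closing}.
All other steps are \emph{free}.
A walk with $j$ opening steps has $j$ closing steps and $2(p-j)$ free steps, and visits $j+1\le p+1$ vertices.
It contributes at most $r^j$, since it has at least $j$ distinct edges and $|\e W_e^m|\le r\le 1$ for $m\ge2$.

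Call a closing step \emph{ambiguous} if it starts at a vertex with two or more open edges.
We claim that there are no more ambiguous steps than free steps.
At each time, let $h(v)$ be the number of open edges at $v$, plus one if the walk is at $v$, and let $\Phi=\sum_v\max\{h(v)-2,0\}$.
Consider a step from $u$ to $w$.
\begin{itemize}
\item An opening step preserves $h(u)$ and raises $h(w)$ from $0$ to $2$, so it preserves $\Phi$.
\item A closing step lowers $h(u)$ by $2$ and preserves $h(w)$, so it does not raise $\Phi$.
If it is ambiguous, then $h(u)\ge3$ beforehand, and $\Phi$ falls by at least $1$.
\item A free step lowers $h(u)$ by $1$ and raises $h(w)$ by $1$, so it raises $\Phi$ by at most $1$.
\end{itemize}
Since $\Phi$ starts at $0$ and is never negative, the claim follows.

Now record the sequence of step types (opening, closing or free), for which there are at most $3^{2p}$ choices.
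Record the vertices in order of first visit, in at most $n^{j+1}$ ways.
Finally, list the destinations of the free and ambiguous steps in the order they occur.
These are visited vertices, so the list, padded to length $4(p-j)$, has at most $(p+1)^{4(p-j)}$ values.
The record determines the walk step by step: the past tells us which edges are open, and an unambiguous closing step has only one edge to take.
Hence
\[
\e\|W\|^{2p}\le\e\tr W^{2p}\le 9^p\max_{0\le j\le p}n^{j+1}r^j(p+1)^{4(p-j)}\le n(9nr)^p.
\]
By Markov's inequality, $\p(\|W\|>4\sqrt{nr})\le n(9/16)^p\le n^{-2}$, as $(16/9)^6>e^3$.
\end{proof}

\begin{lemma}\label{lem:svt}
Let $\sigma>0$, and suppose that $\|X-Y\|\le5\sigma$ and $\sum_j\min\{1,s_j^2(Y)/\sigma^2\}\le D$.
Then $\|X_{>t}-Y\|_F\le3t\sqrt D$ for every $t\ge6\sigma$.
\end{lemma}

\begin{proof}
Let $L=Y_{>\sigma}$.
Then $\rank L\le D$, $\|Y-L\|_F\le\sigma\sqrt D$ and $\|X-L\|\le6\sigma\le t$.
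Thus $\|Xx\|\le t\|x\|$ on $\ker L$, while $\|Xx\|>t\|x\|$ for nonzero $x$ in the row space of $X_{>t}$.
These two subspaces meet only at $0$, so $\rank X_{>t}\le\rank L$.
It follows that $X_{>t}-L$ has rank at most $2D$, and its operator norm is at most $2t$.
Therefore
\[
\|X_{>t}-Y\|_F\le2t\sqrt{2D}+\sigma\sqrt D\le\big(2\sqrt2+\tfrac16\big)t\sqrt D\le3t\sqrt D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:usvt}]
By Eq.~\eqref{eq:dense}, $nr_i\ge g\ge\sqrt n$, so Lemma \ref{lem:norm} applies to $\tA$ and $\tB$.
Together with Theorem \ref{thm:oracle}, it shows that with probability at least $1-3n^{-2}$ we have Eq.~\eqref{eq:gap} and
\[
\|\tA\|\le4\sqrt{nr_1}\le t_1,\qquad\|\tB\|\le4\sqrt{nr_2}\le t_2.
\]
The rest of the argument is deterministic on this event.

Let $E_1=\hQ_1-\e A$ and $E_2=\hQ_2-\e B$, so that $\hA=\tA-E_1$ and $\hB=\tB-E_2$.
The diagonal of $E_1$ is zero, and moving an entry into $[0,1]$ takes it no further from the corresponding entry of $Q_1$.
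Hence $\|E_1\|_F\le\|A_{>t_1}-Q_1\|_F$.
Also $\|A-Q_1\|\le\|\tA\|+r_1\le5\sqrt{nr_1}$.
The same holds for $B$, so Lemma \ref{lem:svt} with $\sigma=\sqrt{nr_i}$ gives
\[
\|E_i\|_F\le3t_i\sqrt D,\qquad i=1,2.
\]

For $P\in\Pi(n,k)$ and any matrix $Y$, we have
\[
Y-PYP^T=(I_n-P)Y+PY(I_n-P)^T,\qquad \|I_n-P\|_F=\sqrt{2k}.
\]
The Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{eq:key}
|F_P(X,Y)|\le\sqrt{2k}\,\|X\|_F\,\|Y\|.
\end{equation}
The same bound holds for $F_P(Y,X)$, which equals $F_{P^T}(X,Y)$.
Cauchy--Schwarz also gives $|F_P(X,Y)|\le\|X\|_F\|Y\|_F$ directly.

Now let $P\in\Pi(n,k)$ be an optimal matching of $\hA$ and $\hB$.
Expanding the inequality $F_P(\tA-E_1,\tB-E_2)\le0$ and applying these bounds, we obtain
\begin{align*}
\frac{kg}2\le F_P(\tA,\tB)&\le F_P(E_1,\tB)+F_P(\tA,E_2)-F_P(E_1,E_2)\\
&\le t_1t_2\big(6\sqrt{2kD}+9D\big).
\end{align*}
If $k> D$, the right side is at most $18\,t_1t_2\sqrt{kD}$, and so $k\le D(36\,t_1t_2/g)^2$.
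If $k\le D$, the same bound holds because $g\le t_1t_2$ by Eq.~\eqref{eq:dense}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:LS}}\label{app:cor}

Theorem \ref{thm:usvt} applies for all large $n$.
Let $d=\max(d_1,d_2)$.
In the sum defining $D$, the first $d_i$ terms total at most $d_i$, and the others total $O(d_i)$ by hypothesis.
Thus $D=O(d)$.
On the event of Theorem \ref{thm:usvt}, an optimal matching that moves $k\le n$ vertices satisfies
\[
k\le\sqrt{nk}\le\frac{36\,a_1a_2\,n^{3/2}\sqrt{r_1r_2D}}{g}
=o\Big(\frac{n^{1-\delta}}{\sqrt{\log n}}\sqrt{r_1r_2d}\Big)=o(k_0).
\]
The last step holds because $\sqrt{r_1r_2d}$ is one of the four terms in the expansion of $(\sqrt{r_1}+\sqrt{r_2})(\sqrt{r_1d_1}+\sqrt{r_2d_2})$.
Hence $k\le k_0$ for large $n$, and squaring $\sqrt{nk}=o(k_0)$ gives $k=o(k_0^2/n)$.\qed

\end{document}
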